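# Confidence Bounds for Reinforcement Learning in Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that efficient exploration in reinforcement learning with $d$ linear features does not require a $d\times d$ matrix. We consider linear Markov decision processes with $K$ alternatives per state, $H$ steps per trial, and independently drawn initial states. Over $T$ trials our algorithm has regret $\tilde O(\sqrt{dT}+d^2)$ with high probability. It keeps $\tilde O(d)$ bits between trials and performs $\tilde O(Kd)$ arithmetic operations per step. Here $\tilde O$ hides logarithms and powers of $H$. Up to such factors, both the memory and the leading term of the regret are optimal. We assume nothing about coverage or about eigenvalues.

The result has two parts. First we reduce exploration to computing confidence bounds from independent examples, with a number of calls that does not depend on the dimension or on the number of states. Then we compute such confidence bounds for linear functions in one pass, storing polylogarithmically many vectors.

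**Keywords:** Reinforcement Learning, Exploitation-Exploration, Confidence Bounds, Linear Value Function, Bounded Memory

## 1. Introduction

This paper is about the memory needed for exploration when values are linear functions of $d$ features. Classical algorithms for this setting, such as Q-learning, store a weight vector and update it in time $O(d)$ (Sutton and Barto, 1998). They are not guaranteed to explore efficiently. Algorithms with such a guarantee measure their uncertainty by the Gram matrix of the observed features, as Auer (2002) did for associative reinforcement learning. They store $d^2$ numbers, or the past observations themselves. For finite state spaces, Jin et al. (2018) showed that memory proportional to the size of the value function suffices for efficient exploration. We prove the corresponding statement for linear value functions.

There were reasons to doubt it. Solving linear equations in one pass needs $\Omega(d^2)$ bits (Dagan et al., 2019). Small memory also slows down regression (Sharan et al., 2019) and the search for a point in a convex set (Blanchard, 2024). Reinforcement learning adds a further obstacle: the learner has to remember how to *reach* $d$ different directions, and the usual solution stores at least $d$ policies with $d$ parameters each.

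Our main result, Theorem 8, attains the $\sqrt{dT}$ rate of Auer (2002) in a model where choices influence future states, and it does so with the time and memory of a gradient method. The price is a large polynomial dependence on $H$. We also require that the initial states are drawn independently from a fixed distribution, whereas Auer allows an arbitrary fixed sequence of feature vectors.

Section 2 reviews the confidence bounds for the associative model. Section 3 gives the reduction, which does not use linearity. Section 4 constructs confidence bounds in linear memory and derives the main result.

## 2. Confidence Bounds for the Associative Model

In the associative model the expected reward of an alternative with feature vector $\mathbf z\in\mathbf R^d$ is $\mathbf f\cdot\mathbf z$, where $\mathbf f$ is unknown. Abe and Long (1999) obtained regret of order $T^{3/4}$ with gradient updates of a single vector. Auer (2002) improved this to $\tilde O(\sqrt{dT})$ with the algorithms LinRel and SupLinRel.

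LinRel expresses a new feature vector through earlier ones,
$$\mathbf z=\sum_\tau a_\tau\mathbf z_\tau+\mathbf v .$$
Suppose that, given the feature vectors and the coefficients, the rewards $y_\tau$ are independent, lie in $[0,1]$, and have means $\mathbf f\cdot\mathbf z_\tau$. By Hoeffding's inequality, with probability at least $1-2e^{-L}$,
$$\Big|\sum_\tau a_\tau y_\tau-\mathbf f\cdot\mathbf z\Big|\le\|\mathbf a\|\sqrt{L/2}+\|\mathbf f\|\,\|\mathbf v\|. \tag{1}$$
SupLinRel passes the alternatives through stages of increasing accuracy and discards those which are certainly bad.

We keep this scheme and use two properties of (1). The width of the bound does not depend on the rewards. Also, (1) holds for *every* decomposition of $\mathbf z$, so the least squares coefficients are not needed. What we have to replace is the analysis by the eigenvalues of the Gram matrix. It guarantees progress in only one direction at a time, and this is why it leads to $d$ policies.

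## 3. Exploration with Confidence Bounds for Independent Examples

A trial consists of steps $h=1,\dots,H$. In step $h$ the learner observes a state $s_h\in\mathcal S_h$ and chooses an alternative $i_h\in\{1,\dots,K\}$, where $K\ge2$. It then receives a reward $x\in[0,1]$ and a next state $s'\in\mathcal S_{h+1}$. Their joint distribution is unknown and depends only on $(s_h,i_h)$. In each trial, $s_1$ is drawn independently from a fixed unknown distribution. The sets $\mathcal S_h$ are disjoint standard Borel spaces, and all functions below are measurable. All value functions are zero on $\mathcal S_{H+1}$.

We write $PV(s,i)=\mathbf E[V(s')\mid s,i]$. Let $v(\pi)$ be the expected total reward of a policy $\pi$ in one trial. If $\pi^{(t)}$ is played in trial $t$, the regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_\pi v(\pi)-v(\pi^{(t)})\Big).$$
By $V^*$ and $Q^*$ we denote the optimal value functions for the scaled rewards $x/H$. They take values in $[0,1]$.

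A *target* for step $h$ is a variable of the form $y=V(s')$ with $0\le V\le1$, or $y=x/H+V(s')$ with $0\le V\le1-1/H$.

**Definition 1** *A confidence procedure is given $h$, $N$ and $\delta_0$, and reads $N$ independent examples $((s,i),y)$. The pairs $(s,i)$ of step $h$ have an arbitrary common distribution, and $y$ is an arbitrary target, with mean $F(s,i)$. The procedure returns an estimate $\hat F$ and a width $\omega$, both mapping pairs to $[0,1]$, with the following properties.*

- **(C1)** *For every fixed pair, $\mathbf P\{|\hat F(s,i)-F(s,i)|>\omega(s,i)\}\le\delta_0$.*
- **(C2)** *The width depends only on the observed pairs and on internal randomness.*
- **(C3)** *For a new pair from the same distribution, $\mathbf E[\omega(s,i)]\le\rho(N,\delta_0)$.*

The reduction of Li et al. (2011) needs a learner whose uncertainty becomes small along adversarial sequences. Definition 1 asks for this only on independent examples, where gradient methods work well. For $H=1$, Simchi-Levi and Xu (2022) gave a reduction to regression on independent examples, at the cost of a factor $\sqrt K$ in the regret. For $H>1$, policy covers (Agarwal et al., 2020) use a number of policies which grows with the dimension. Few *deployments* are known to suffice under a reachability assumption (Huang et al., 2022), but each deployment is then a mixture of many policies.

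### 3.1 The Algorithm

Algorithm SoftSup (Figure 1) maintains sets $A(s)$ of feasible alternatives. In each stage it first explores with the feasible alternatives and then discards some of them.

The first ingredient is a bonus $b(s,i)\in[0,1]$, which we read as the probability of discovering something new at $(s,i)$. An exploration policy tries to make a discovery early in the trial. This is a version of the escape probability of Kearns and Singh (2002). Cassel and Rosenberg (2024) also damp transitions according to their uncertainty.

The second ingredient is that we plan with a power mean in place of the maximum,
$$\langle W\rangle(s)=\Big(\frac1K\sum_{i\in A(s)}W(s,i)^q\Big)^{1/q}.$$
The resulting policy pursues all nearly best discoveries at once. Ruan et al. (2021) used similar power weights for experimental design with $H=1$. Our progress argument is in the spirit of parallel algorithms for positive linear programs (Luby and Nisan, 1993).

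Finally, the algorithm stores no examples. When it needs data for a new target, it plays its earlier policies again.

> **Algorithm SoftSup**
>
> **Parameters:** $T$, $\delta\in(0,1)$, and a confidence procedure. Put
> $$q=1+\lceil H\ln K\rceil,\qquad\gamma=e^{-1/H},\qquad\beta=4qH,$$
> $$R=\lceil16H\beta\ln(2T/\delta)\rceil,\qquad m=\lceil(H+1)\log_2(2KT/\delta)\rceil.$$
>
> **Subroutines:** A *group* for $(\pi,h,y)$ consists of $m$ calls of the confidence procedure for step $h$ and target $y$, with $\delta_0=2^{-m}$. Each call uses $N$ new trials played with $\pi$.
>
> $\mathrm{Est}(h,y)$ runs one group for each policy built so far in the current stage. At each pair it returns the estimate of the call with the smallest width at that pair. It returns $0$ if there is no policy yet.
>
> **Initialization:** $A(s)=\{1,\dots,K\}$.
>
> **Repeat** for stages $j=0,1,\dots$, stopping after $T$ trials:
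>
> 1. Set $N=2^j$, $\Delta_0=1+1/T$ and $b_0=1$.
> 2. For rounds $k=1,\dots,R$:
>    - (a) For $h=H,\dots,1$ define on $\mathcal S_h$
>    $$\hat W=b_{k-1}+(1-b_{k-1})\,\gamma\,\mathrm{Est}(h,\hat U(s')),\qquad\hat U=\langle\hat W\rangle.$$
>    - (b) Let $\pi_k$ choose $i\in A(s)$ with probability proportional to $\hat W(s,i)^{q-1}$.
>    - (c) For each $h$ run a group for $(\pi_k,h,0)$, and let $\omega_k$ be the pointwise maximum of its widths. Set $\Delta_k=\min\{\Delta_{k-1},\omega_k+1/T\}$ and $b_k=\min\{1,\beta\Delta_k\}$.
> 3. For $h=H,\dots,1$ and both signs, let $Q^\pm$ be $\mathrm{Est}(h,x/H+V^\pm(s'))\pm\Delta_R$, clipped to $[0,(H-h+1)/H]$. Set $V^\pm(s)=\max_{i\in A(s)}Q^\pm(s,i)$.
> 4. Replace $A(s)$ by $\{i\in A(s):Q^+(s,i)\ge V^-(s)\}$, unless this set is empty.
>
> *Figure 1: Algorithm SoftSup*

The functions and sets in Figure 1 are never tabulated. When a state is visited, they are evaluated from the stored outputs of the confidence procedure. A stage makes $M=HmR(R+5)/2$ calls and lasts $M2^j$ trials.

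**Theorem 2** *SoftSup makes at most $M(1+\log_2T)$ calls of the confidence procedure and plays at most $R(1+\log_2T)$ different policies. With probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le HM+2640\,\beta H^3\Big(1+2mM\sum_{j\ge0:\,M2^j\le T}2^j\rho(2^j,2^{-m})\Big).$$

The quantities $\beta$, $m$, $R$ and $M$ are polynomial in $H$ and $\ln(KT/\delta)$. The complexity of the environment enters only through $\rho$.

### 3.2 Proof of Theorem 2

Lemma 3 shows that all estimates are accurate outside a set of states which no policy is likely to visit. We then define a potential which measures the best probability of a discovery. Lemmas 4 and 5 show that it falls geometrically. Lemma 6 shows that when the potential is small, every policy which survives the stage is nearly optimal.

**Lemma 3** *There is a set of good states, depending on the run of the algorithm, such that for every good $s$ and every $i$:*

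1. *every estimate returned by $\mathrm{Est}$ after $k$ rounds of a stage has error at most $\Delta_k(s,i)-1/T$ at $(s,i)$;*
2. *the state following $(s,i)$ is bad (not good) with probability at most $1/T$.*

*With probability at least $1-\delta/2$, the bad states also have mass at most $1/T$ under the initial distribution.*

**Proof.** Fix a pair of step $h$. By (C2), given the past, the width which a call for step $h$ with policy $\pi_k$ assigns to this pair has a distribution depending only on $\pi_k$ and $N$. Let $\mu_k$ be its smallest median. We say that the pair *fails* if some call violates its confidence bound there, or if the widths of some group lie all strictly below or all strictly above their median. There are at most $T$ calls and at most $T/2$ groups, so the pair fails with probability at most $2T2^{-m}$.

If the pair does not fail, then $\omega_k\ge\mu_k$, and each later group with $\pi_k$ contains a call with width at most $\mu_k$. The error of $\mathrm{Est}$ is therefore at most $\min\{1,\omega_1,\dots,\omega_k\}=\Delta_k-1/T$.

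We define bad states backwards in $h$. The states in $\mathcal S_{H+1}$ are good. A state $s\in\mathcal S_h$ is bad if, for some $i$, the pair $(s,i)$ fails or leads to a bad state with probability above $1/T$. Let $p_h=\sup_{s\in\mathcal S_h}\mathbf P\{s\text{ is bad}\}$. Fubini's theorem and Markov's inequality give
$$p_h\le K(2T2^{-m}+Tp_{h+1}),$$
so $p_1\le(2KT)^H2^{-m}$. In the same way, the initial mass of the bad states exceeds $1/T$ with probability at most $Tp_1\le\delta/2$. □

In Lemmas 4–6 we fix a run for which the last statement of Lemma 3 holds. Then every policy meets a bad state with probability at most $H/T$.

Consider one stage. For a function $b$ with values in $(0,1]$, define backwards in $h$
$$W_b=b+(1-b)\gamma PU_b,\qquad U_b=\langle W_b\rangle,\qquad\Phi(b)=\mathbf E[U_b(s_1)].$$
These quantities lie in $[0,1]$ and are nondecreasing in $b$.

**Lemma 4** *In round $k$ let $b=b_{k-1}$. Then $|\hat W-W_b|\le W_b/\beta$ at all good states.*

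**Proof.** We use backward induction. The power mean is monotone and homogeneous, so the claim for step $h+1$ gives $|\hat U-U_b|\le U_b/\beta$ at the good states of that step. Consider a pair with a good state in step $h$. If $b=1$ there, then $\hat W=W_b=1$. Otherwise $b=\beta\Delta_{k-1}$, and Lemma 3 gives
$$|\mathrm{Est}-PU_b|\le\Big(\Delta_{k-1}-\frac1T\Big)+\frac{PU_b}\beta+\frac1T=\frac{b+PU_b}\beta .$$
Multiplying by $(1-b)\gamma$ proves the claim. □

The next lemma is the reason why the number of policies does not depend on any dimension.

**Lemma 5** *Let $c=1/(2H\beta)$. In every round, $\Phi(b_k)\le\Phi(b_{k-1})$ and*
$$(1+c)\,\Phi(b_k)\le\Phi(b_{k-1})+c\Big(e\,\mathbf E_{\pi_k}\Big[\sum_{h=1}^Hb_k(s_h,i_h)\Big]+\frac{H^2}T\Big).$$

**Proof.** The first claim holds because $b_k\le b_{k-1}$. For the second we lower the bonus only a little. Put
$$\theta=1/\beta,\qquad b=b_{k-1},\qquad\tilde b=(1-\theta)b+\theta b_k .$$
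Write $W,U$ for the functions belonging to $b$, and $\tilde W,\tilde U$ for those belonging to $\tilde b$. Since $(1-\theta)b\le\tilde b\le b$, backward induction gives
$$(1-\theta)W\le\tilde W\le W. \tag{2}$$

For $i\in A(s)$ let $p(i|s)=\frac1K\big(\tilde W(s,i)/\tilde U(s)\big)^{q-1}$. The definition of $\tilde U$ and Hölder's inequality give
$$\sum_ip(i|s)\tilde W(s,i)=\tilde U(s),\qquad\sum_ip(i|s)W(s,i)\le U(s),\qquad\sum_ip(i|s)\le1. \tag{3}$$

Consider the following process, started from the initial distribution. In state $s$ it chooses $i$ with probability $p(i|s)$, and it stops with the remaining probability. After a choice it moves on to the next state with probability $(1-\tilde b(s,i))\gamma$, and otherwise stops. Let $\mathcal L(g)$ be the expected sum of a function $g$ over the chosen pairs. The functional $\mathcal L$ is linear and monotone, and the equality in (3) shows that $\mathcal L(\tilde b)=\Phi(\tilde b)$.

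We have
$$W-\tilde W=(b-\tilde b)(1-\gamma PU)+(1-\tilde b)\gamma P(U-\tilde U),$$
where $1-\gamma PU\ge1-\gamma\ge1/(2H)$. By (3) we also have $U-\tilde U\ge\sum_ip\,(W-\tilde W)$. Unrolling these relations over $h$ yields
$$\Phi(b)-\Phi(\tilde b)\ge\frac{\mathcal L(b-\tilde b)}{2H}=c\big(\mathcal L(b)-\mathcal L(b_k)\big)\ge c\big(\Phi(\tilde b)-\mathcal L(b_k)\big).$$
Since $b_k\le\tilde b$, it follows that $(1+c)\Phi(b_k)\le\Phi(b)+c\mathcal L(b_k)$.

It remains to compare the process with $\pi_k$. At a good state, (2) and Lemma 4 give
$$\frac{1-\theta}{1+\theta}\le\frac{\tilde W}{\hat W}\le\frac1{1-\theta}.$$
The numbers $p(i|s)$ are proportional to $\tilde W(s,i)^{q-1}$ and sum to at most one. As $\theta\le1/4$, we get
$$p(i|s)\le\Big(\frac{1+\theta}{(1-\theta)^2}\Big)^{q-1}\pi_k(i|s)\le e^{4\theta q}\pi_k(i|s)=e^{1/H}\pi_k(i|s).$$
On paths through good states, the law of the process is thus at most $e$ times the law of $\pi_k$. The process meets a bad state with probability at most $H/T$, and such paths contribute at most $H$ each. Hence
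$$\mathcal L(b_k)\le e\,\mathbf E_{\pi_k}\Big[\sum_hb_k(s_h,i_h)\Big]+\frac{H^2}{T}.$$
This proves the lemma. □

**Lemma 6** *After a completed stage, every policy $\pi$ which uses only the remaining alternatives satisfies*
$$\max_{\pi'}v(\pi')-v(\pi)\le H^2\big(4e^4\Phi(b_R)+H/T\big).$$

**Proof.** We first show by induction over the stages that, for every good $s$, the set $A(s)$ contains all alternatives maximizing $Q^*(s,\cdot)$. Suppose this holds at the start of a stage. Backward induction on $h$ then gives
$$Q^-\le Q^*\le Q^+,\qquad V^-\le V^*\le V^+$$
at good states. Indeed, the term $\Delta_R$ covers both the estimation error $\Delta_R-1/T$ and the probability $1/T$ of a bad next state. So step 4 keeps the maximizing alternatives at good states.

Let $A(s)$ denote the sets before step 4, and write $b,W,U$ for $b_R,W_{b_R},U_{b_R}$. Put $D(s)=\max_{i\in A(s)}(Q^+-Q^-)(s,i)$ at good states, and $D=0$ at bad states. At a good state we have $V^+-V^-\le D$. Lemma 3 and $\beta\ge4$ then give, at good states,
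$$Q^+-Q^-\le\min\{1,\,4\Delta_R+PD\}\le b+PD\le2b+(1-b)PD. \tag{4}$$
Since $K^{-1/q}\ge\gamma$, every state $s$ and every $i\in A(s)$ satisfy
$$U(s)\ge\gamma W(s,i)\ge\gamma^2PU(s,i). \tag{5}$$
By (4), the first inequality in (5), and backward induction,
$$D\le2\gamma^{-2(H-h+1)}U\le2e^2U\qquad\text{on }\mathcal S_h .$$
By (5) we also have $\mathbf E_\pi[U(s_h)]\le e^2\Phi(b)$.

If $s$ is good and $i$ survives step 4, then $Q^+(s,i)\ge V^-(s)$, and therefore
$$V^*(s)-Q^*(s,i)\le V^+(s)-Q^-(s,i)\le2D(s).$$
The loss of $\pi$ equals $H\sum_h\mathbf E_\pi[V^*(s_h)-Q^*(s_h,i_h)]$. Each of the $H$ expectations is at most $4e^4\Phi(b)+H/T$. □

We can now prove Theorem 2. At most $1+\log_2T$ stages are started, which gives the bounds on calls and policies.

Consider a completed stage $j$, and put $\rho=\rho(2^j,2^{-m})$ and $\varepsilon=6\beta H(m\rho+1/T)$. Call round $k$ *successful* if
$$\mathbf E_{\pi_k}\Big[\sum_h\omega_k(s_h,i_h)\Big]\le2Hm\rho .$$
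The maximum of $m$ widths is at most their sum. By (C3) and Markov's inequality, each round is thus successful with conditional probability at least $1/2$. By Hoeffding's inequality, fewer than $R/4$ rounds are successful with probability at most $e^{-R/8}\le\delta/(2T)$. With probability at least $1-\delta$, the last statement of Lemma 3 holds and every completed stage has at least $R/4$ successful rounds.

In a successful round, the term multiplying $c$ on the right of Lemma 5 is at most $\varepsilon$. Hence $\max\{\Phi-\varepsilon,0\}$ shrinks by the factor $1+c$, and it does not grow in the other rounds. Since $(1+c)^{-R/4}\le1/T$, we get $\Phi(b_R)\le2\varepsilon$.

By Lemma 6, each trial of stage $j+1$ loses at most
$$440H^2\varepsilon=2640\,\beta H^3(m\rho+1/T).$$
That stage has at most $M2^{j+1}$ trials, and it is reached only if $M2^j\le T$. The terms $1/T$ sum to at most one over all trials, and stage $0$ loses at most $HM$. Adding up gives the theorem. □

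## 4. Reinforcement Learning with Linear Value Functions

Now each state $s$ comes with feature vectors $\mathbf z_1(s),\dots,\mathbf z_K(s)\in\mathbf R^d$ of norm at most one. Let $B\ge1$ be known. We assume that in each step the expected reward has the form $\mathbf f\cdot\mathbf z_i(s)$ with $\|\mathbf f\|\le B$. We assume the same of $PV(s,i)$ for every $V$ with values in $[0,1]$, where $\mathbf f$ may depend on $V$. The mean of every target then has this form too. The linear Markov decision processes of Jin et al. (2020) satisfy the assumption with $B=\sqrt d$. For $H=1$ and $B=1$ we obtain the associative model with independently drawn states.

Jin et al. (2020) proved regret $d^{3/2}H^2\sqrt T$, up to logarithms. He et al. (2023) and Agarwal et al. (2023) improved the leading term to $d\sqrt{H^3T}$, which is optimal when the number of alternatives is unrestricted. Zanette and Wainwright (2022) avoided storing past trials, but their algorithm keeps $d\times d$ matrices. For $H=1$, sketching reduces the memory when the Gram matrix is close to low rank (Kuzborskij et al., 2019). We know of no earlier algorithm for general $H$ which learns from polynomially many trials, with memory subquadratic in $d$, without assumptions on coverage.

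### 4.1 A Confidence Procedure in Linear Memory

We use averaged gradient descent with momentum. A *run* is given vectors $\boldsymbol\psi_1,\dots,\boldsymbol\psi_n$, labels $y_1,\dots,y_n$, and a starting vector $\mathbf w_1$. With $\kappa=B^2/n$ and $\mathbf G_0=0$ it computes
$$\mathbf g_\tau=(\boldsymbol\psi_\tau\cdot\mathbf w_\tau-y_\tau)\boldsymbol\psi_\tau,\qquad\mathbf G_\tau=\mathbf G_{\tau-1}+\mathbf g_\tau,\qquad\mathbf w_{\tau+1}=\mathbf w_\tau-\tfrac18\mathbf g_\tau-\kappa\mathbf G_\tau, \tag{6}$$
and it outputs $\bar{\mathbf w}=\frac1n\sum_{\tau=1}^n\mathbf w_\tau$. This needs three stored vectors.

Algorithm GradRel (Figure 2) obtains the width (1) of a run by repeating the run on pure noise. Regression on noise has been used for exploration before (Osband et al., 2016; Lu and Van Roy, 2017). The closest work is by Ash et al. (2022), whose guarantees concern bandits and exact least squares.

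The momentum keeps $B$ out of the leading term. Accelerated methods like (6) were analyzed by Jain et al. (2018) and by Varre and Flammarion (2022), under bounds on the statistical leverage of the examples. We have no such bound, so we enforce one by weighting the examples, an idea known from matrix approximation (Cohen et al., 2015). All weights start small, and a weight is raised once the widths computed so far show that this is safe.

> **Algorithm GradRel**
>
> **Parameters:** $N$, $\delta_0$, $B$. Put
> $$J=1+\lceil\log_2(80B^4)\rceil,\qquad n=\lfloor N/J\rfloor,\qquad L=\lceil\ln(3JN^2/\delta_0)\rceil,\qquad\eta=1/(80B^2).$$
> If $n<2B^2$, return estimate $0$ and width $1$.
>
> **Initialization:** $e_0(\mathbf z)=B^2$.
>
> **Repeat** for blocks $j=1,\dots,J$:
>
> 1. Let $u_j(\mathbf z)=\min\{1,\eta/e_{j-1}(\mathbf z)\}$. For the next $n$ examples $(\mathbf z_\tau,y_\tau)$ put $\boldsymbol\psi_\tau=\sqrt{u_j(\mathbf z_\tau)}\,\mathbf z_\tau$.
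> 2. Perform the following runs on these vectors in parallel.
>    - One run has $\mathbf w_1=0$ and labels $\sqrt{u_j(\mathbf z_\tau)}\,y_\tau$. Its output is $\hat{\mathbf f}_j$.
>    - There are $8L$ *noise runs*, with independent $\mathbf w_1\sim\mathcal N(0,B^2I)$ and independent $\mathcal N(0,1)$ labels. Their outputs are $\bar{\mathbf w}_{j,1},\dots,\bar{\mathbf w}_{j,8L}$.
> 3. Set $\omega_j(\mathbf z)=\big(\sum_l(\bar{\mathbf w}_{j,l}\cdot\mathbf z)^2\big)^{1/2}$ and $e_j=\min\{e_{j-1},\omega_j^2\}$.
>
> **Output:** At $\mathbf z$, choose $j$ minimizing $\omega_j(\mathbf z)$. The estimate is $\hat{\mathbf f}_j\cdot\mathbf z$, clipped to $[0,1]$. The width is $\min\{1,\omega_j(\mathbf z)\}$.
>
> *Figure 2: Algorithm GradRel*

**Theorem 7** *GradRel is a confidence procedure for the linear model, with*
$$\rho(N,\delta_0)=O\Big(\sqrt{\frac{dJL}N}+\frac{B^2dJL}N\Big).$$
*It reads each example once and stores $O(JL)$ vectors. An update or an evaluation takes $O(JLd)$ operations. With the rounding of Appendix B, $O(L+\ln d)$ bits per stored coordinate suffice.*

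We count roots, powers and random draws as single operations. As in the lower bounds cited in Section 1, memory is the state carried from one input to the next. For us an input is one trial, within which arithmetic is exact.

**Theorem 8** *Let $\Lambda=\ln(2dBKHT/\delta)$, and run SoftSup with GradRel. With probability at least $1-\delta$,*
$$\mathrm{Reg}(T)=O\Big(H^{10.5}\Lambda^{5.5}\sqrt{dT}+H^{15}\Lambda^{10}B^2d\Big).$$
*The algorithm stores $O(H^9\Lambda^8)$ vectors in $\mathbf R^d$, keeps $O(H^{10}\Lambda^9d)$ bits between trials, and performs $O(H^9\Lambda^8Kd)$ operations per step.*

For $B=\sqrt d$ the regret is $\tilde O(\sqrt{dT}+d^2)$. As it never exceeds $HT$, it is also $\tilde O(d\sqrt T)$ for every $T$.

**Remark 9** *The dependence of the leading term and of the memory on $d$ cannot be improved, even for $H=B=1$. Let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the unit vectors.*

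*The features $(\mathbf e_0+\mathbf e_i)/\sqrt2$ represent the hard bandit problems with $d-1$ arms of Auer et al. (2002). These force regret $\Omega(\sqrt{dT})$ for $T\ge d\ge3$.*

*For the memory, take $d-1$ equally likely states, where state $k$ offers the two vectors $(\mathbf e_0\pm\mathbf e_k)/\sqrt2$. Let $\mathbf f=(\mathbf e_0+\sum_k\sigma_k\mathbf e_k/\sqrt{d-1})/\sqrt2$ with independent random signs $\sigma_k$. By Fano's inequality, an algorithm with at most $(d-1)/10$ bits errs with probability at least $1/4$ in every trial. Its expected regret is at least $T/(4\sqrt d)$.*

### 4.2 Analysis of a Single Block

We condition on all earlier blocks and drop the index $j$. Note that $L\ge3$ and $\kappa\le1/2$.

The output of a run is linear in its starting vector and labels. Thus $\bar{\mathbf w}=C\mathbf w_1+\sum_\tau y_\tau\mathbf c_\tau$, where the matrix $C$ and the vectors $\mathbf c_\tau$ depend only on $\boldsymbol\psi_1,\dots,\boldsymbol\psi_n$. If $y_\tau=\boldsymbol\psi_\tau\cdot\mathbf w_1$ for all $\tau$, the run never moves. Hence $I=C+\sum_\tau\mathbf c_\tau\boldsymbol\psi_\tau^\top$. Every $\mathbf z$ therefore has the decomposition
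$$\mathbf z=\sum_\tau a_\tau\boldsymbol\psi_\tau+\mathbf v,\qquad a_\tau=\mathbf c_\tau\cdot\mathbf z,\qquad\mathbf v=C^\top\mathbf z. \tag{7}$$
The algorithm never computes it. We put $\sigma(\mathbf z)^2=\|\mathbf a\|^2+B^2\|\mathbf v\|^2$.

**Lemma 10** *For fixed $\mathbf z$, the inequality $|(\hat{\mathbf f}-\mathbf f)\cdot\mathbf z|\le\sqrt{2L}\,\sigma(\mathbf z)$ fails with probability at most $2e^{-L}$. The inequality $\sqrt{2L}\,\sigma(\mathbf z)\le\omega(\mathbf z)$ fails with probability at most $e^{-L}$.*

**Proof.** Condition on the feature vectors of the block. The weighted labels are independent, lie in $[0,1]$, and have means $\mathbf f\cdot\boldsymbol\psi_\tau$. So (1) applies to (7), and its right side is at most $\sqrt{L/2+1}\,\sigma(\mathbf z)$.

For a noise run, $\bar{\mathbf w}\cdot\mathbf z=\mathbf v\cdot\mathbf w_1+\sum_\tau a_\tau y_\tau$ has distribution $\mathcal N(0,\sigma(\mathbf z)^2)$. The second claim follows from the Chernoff bound
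$$\mathbf P\{\chi^2_{8L}<2L\}\le(e^{3/4}/4)^{4L}\le e^{-L}.$$
This proves the lemma. □

To bound the average width we need the mean dynamics of (6). Define polynomials in $\lambda$ by $p_1=1$ and
$$\bar p_\tau=p_1+\dots+p_\tau,\qquad r_\tau=p_\tau/8+\kappa\bar p_\tau,\qquad p_{\tau+1}=p_\tau-\lambda r_\tau .$$
We also put $\bar r_\tau=r_1+\dots+r_\tau$. The following estimates are proved in Appendix A.

**Lemma 11** *For $0\le\lambda\le1$ and all $\tau$ we have $p_\tau^2\le2$, $\kappa\lambda\bar p_\tau^2\le2$ and $(\lambda\bar r_\tau)^2\le6$. Furthermore,*
$$\sum_{\tau=1}^np_\tau^2\le\frac{10n}{n\lambda+B^{-2}},\qquad\lambda\sum_{\tau=1}^nr_\tau^2\le\frac14+\frac{20B^2}{n\lambda+B^{-2}}.$$

The vectors $\boldsymbol\psi_\tau$ are independent copies of a vector $\boldsymbol\psi$ with $\|\boldsymbol\psi\|\le1$. Let
$$\Sigma=\mathbf E[\boldsymbol\psi\boldsymbol\psi^\top],\qquad\Gamma=(n\Sigma+B^{-2}I)^{-1},\qquad\ell(\mathbf z)=\mathbf z^\top\Gamma\mathbf z .$$
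We call $\ell(\mathbf z)$ the *leverage* of $\mathbf z$. The block is *stable* if $\ell(\boldsymbol\psi)\le\eta$ almost surely.

**Lemma 12** *In a stable block, every noise run satisfies $\mathbf E[\bar{\mathbf w}^\top\Sigma\bar{\mathbf w}]\le16d/n$.*

**Proof.** Write $\mathbf g_\tau=\Sigma\mathbf w_\tau-\boldsymbol\xi_\tau$. The $\boldsymbol\xi_\tau$ are martingale differences, and they are uncorrelated with $\mathbf w_1$. With all polynomials evaluated at $\Sigma$, the solution of (6) is
$$\mathbf w_\tau=p_\tau\mathbf w_1+\sum_{k<\tau}r_{\tau-k}\boldsymbol\xi_k. \tag{8}$$
Let
$$S=\sum_{\tau\le n}\mathbf E[\mathbf w_\tau\mathbf w_\tau^\top],\qquad X=\sum_{\tau\le n}\mathbf E[\boldsymbol\xi_\tau\boldsymbol\xi_\tau^\top],$$
and let $\zeta<\infty$ be the essential supremum of $\boldsymbol\psi^\top S\boldsymbol\psi$. Since $\boldsymbol\psi_\tau$, $y_\tau$ and $\mathbf w_\tau$ are independent,
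$$X\preceq\sum_{\tau\le n}\mathbf E[\mathbf g_\tau\mathbf g_\tau^\top]=\mathbf E\big[(n+\boldsymbol\psi^\top S\boldsymbol\psi)\boldsymbol\psi\boldsymbol\psi^\top\big]\preceq(n+\zeta)\Sigma .$$
By (8) and Lemma 11,
$$S\preceq B^2\sum_{\tau\le n}p_\tau^2+\sum_{\tau\le n}r_\tau Xr_\tau\preceq10B^2n\Gamma+(n+\zeta)\big(\tfrac14I+20B^2\Gamma\big). \tag{9}$$
Evaluating this at $\boldsymbol\psi$ and using stability gives $\zeta\le n/8+(n+\zeta)/2$. Hence $X\preceq\frac94n\Sigma$.

Summing (8) gives $n\bar{\mathbf w}=\bar p_n\mathbf w_1+\sum_{k<n}\bar r_{n-k}\boldsymbol\xi_k$. By Lemma 11 we have $\Sigma\bar r_\tau^2\preceq6\Sigma^+$, where $\Sigma^+$ is the pseudoinverse. Therefore
$$n^2\,\mathbf E[\bar{\mathbf w}^\top\Sigma\bar{\mathbf w}]\le B^2\operatorname{tr}(\Sigma\bar p_n^2)+6\operatorname{tr}(\Sigma^+X)\le\frac{2B^2d}\kappa+\frac{27}2nd\le16nd .$$
This proves the lemma. □

The next lemma shows that the widths also bound the leverage. This allows us to raise the weights.

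**Lemma 13** *In a stable block, $\mathbf P\{\omega(\mathbf z)^2<\ell(\mathbf z)\}\le2e^{-L}$ for every fixed $\mathbf z$.*

**Proof.** Assume $\ell=\ell(\mathbf z)>0$, and put $Y_\tau=(\boldsymbol\psi_\tau^\top\Gamma\mathbf z)^2/\ell$. The Cauchy-Schwarz inequality gives $0\le Y_\tau\le\ell(\boldsymbol\psi_\tau)\le1$. The identity
$$n\,\mathbf z^\top\Gamma\Sigma\Gamma\mathbf z+B^{-2}\|\Gamma\mathbf z\|^2=\ell$$
shows that $\sum_\tau\mathbf E[Y_\tau]\le1$ and $B^{-2}\|\Gamma\mathbf z\|^2\le\ell$. Thus $\mathbf E[\exp(\sum_\tau Y_\tau)]\le e^{e-1}$, and $\sum_\tau Y_\tau\le L+2$ with probability at least $1-e^{-L}$.

On this event, multiplying (7) by $\Gamma\mathbf z$ and applying Cauchy-Schwarz gives
$$\ell^2\le\sigma(\mathbf z)^2\Big(\ell\sum_\tau Y_\tau+B^{-2}\|\Gamma\mathbf z\|^2\Big)\le(L+3)\,\ell\,\sigma(\mathbf z)^2 .$$
So $\ell\le2L\sigma(\mathbf z)^2$, and Lemma 10 completes the proof. □

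### 4.3 Proofs of Theorems 7 and 8

**Proof of Theorem 7.** The bounds on vectors and operations can be read off Figure 2, and the bound on bits is proved in Appendix B. If $n<2B^2$, then $B^2dJL/N\ge1$ and (C1)–(C3) are trivial. So let $n\ge2B^2$.

Property (C2) holds because weights and widths use only the feature vectors and the noise runs. Property (C1) follows from Lemma 10, since $3Je^{-L}\le\delta_0$.

For (C3) we use a modified procedure, which is needed only for the analysis. Let $\ell_j$ be the leverage in block $j$, defined from $\Sigma_j=\mathbf E_{\mathbf z}[u_j(\mathbf z)\mathbf z\mathbf z^\top]$. In step 3 the modified procedure sets
$$e_j=\min\big\{e_{j-1},\max\{\omega_j^2,\ell_j\}\big\}.$$

*All blocks of the modified procedure are stable.* We have $\ell_1\le B^2=e_0$. If $\ell_j\le e_{j-1}$, then $\ell_j\le e_j$. The weights are nondecreasing in $j$, so $\ell_{j+1}\le\ell_j\le e_j$. By induction, $u_j\ell_j\le u_je_{j-1}\le\eta$ for every $j$.

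*The modified procedure has small average width.* Let $\mathbf z$ be a new feature vector, and evaluate all functions at $\mathbf z$. By Lemma 12 and $\mathbf E[u_j\ell_j]\le d/n$,
$$\mathbf E[u_je_j]\le\mathbf E[u_j\omega_j^2]+\mathbf E[u_j\ell_j]\le129Ld/n. \tag{10}$$
Suppose that $u_J<1$. Then $e_{J-1}>\eta$, and $u_je_j=\eta e_j/e_{j-1}$ for all $j$. The product of the ratios $e_j/e_{j-1}$ over $j<J$ exceeds $\eta/B^2\ge2^{-(J-1)}$. By the inequality between arithmetic and geometric means,
$$\frac1{J-1}\sum_{j<J}u_je_j\ge\frac\eta2 .$$
Markov's inequality and (10) now give $\mathbf P\{u_J<1\}\le258Ld/(\eta n)$. If instead $u_J=1$, then $e_J=u_Je_J$. Together,
$$\mathbf E\big[\min\{1,\sqrt{e_J}\}\big]\le\sqrt{\frac{129Ld}n}+\frac{258Ld}{\eta n}. \tag{11}$$

*The two procedures usually agree.* Run them on the same examples and random numbers. Suppose that in the modified procedure, for every $j$, we have $\omega_j^2\ge\ell_j$ at all feature vectors of the blocks after $j$. By induction over the blocks, both procedures then give the same weights to all examples and compute the same functions $\omega_j$. In this case the width returned by GradRel is at most $\min\{1,\sqrt{e_J}\}$, with the modified $e_J$.

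Later examples are independent of the first $j$ blocks. By Lemma 13, the supposition therefore fails with probability at most $2JNe^{-L}\le1/N$. Adding this to (11) and using $n\ge N/(2J)$ proves (C3). □

**Proof of Theorem 8.** The parameters of SoftSup satisfy
$$\beta=O(H^2\Lambda),\qquad m=O(H\Lambda),\qquad R=O(H^3\Lambda^2),\qquad M=O(H^8\Lambda^5).$$
In every call, $J=O(\Lambda)$ and $L=O(H\Lambda)$. By Theorem 7,
$$M\sum_{j:\,M2^j\le T}2^j\rho(2^j,2^{-m})=O\big(\sqrt{dJLMT}+B^2dJLM\Lambda\big)=O\big(H^{4.5}\Lambda^{3.5}\sqrt{dT}+H^9\Lambda^8B^2d\big).$$
Since $\beta H^3m=O(H^6\Lambda^2)$, Theorem 2 gives the regret bound.

Apart from counters, the algorithm stores only the outputs of $O(M\Lambda)$ calls and the state of the current call. These are $O(M\Lambda JL)=O(H^9\Lambda^8)$ vectors, with $O(H\Lambda)$ bits per coordinate. In a visited state, the feasible set, the policy and the current target are all computed from the inner products of these vectors with the $K$ feature vectors. This gives the bound on operations. □

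## 5. Conclusion

We have shown that the $\sqrt{dT}$ regret of SupLinRel can be attained in reinforcement learning with linear value functions, using memory and time per step linear in $d$. Planning with a power mean makes the number of exploration policies independent of $d$. Repeating a gradient method on noise gives valid confidence widths without a Gram matrix.

The powers of $H$ and of the logarithms are far larger than for algorithms with quadratic memory, and our algorithm is not practical as it stands. We do not know whether the optimal dependence on $H$ is possible in linear memory, or whether the term $B^2d$ is necessary. The independence of the initial states is essential to our method, since it lets a stored policy reproduce its data. Some restriction on the initial states is needed in any case. If they may depend on the past, regret $\Omega(K^{1/4}\sqrt{dT})$ is unavoidable for $2\le K\le d$ and large $T$, already when $H=1$ (Jin, 2026).

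## Appendix A. Proof of Lemma 11

Put $\alpha=\lambda/8$ and $\nu=\kappa\lambda$. Both lie in $[0,1/2]$, and $p_{\tau+1}=(1-\alpha)p_\tau-\nu\bar p_\tau$. With $\bar p_0=0$ define
$$E_\tau=p_\tau^2+\nu p_\tau\bar p_{\tau-1}+\nu(1-\alpha/2)\bar p_{\tau-1}^2 .$$
Then $E_1=1$. Substituting $\bar p_\tau=\bar p_{\tau-1}+p_\tau$ and expanding gives
$$E_{\tau+1}=E_\tau-\alpha(2-\alpha-\nu/2)p_\tau^2\le E_\tau-\alpha p_\tau^2 .$$
Since $\nu p_\tau\bar p_{\tau-1}\ge-(p_\tau^2+\nu^2\bar p_{\tau-1}^2)/2$, we have $E_\tau\ge(p_\tau^2+\nu\bar p_{\tau-1}^2)/2$. Hence
$$p_\tau^2\le2,\qquad\nu\bar p_\tau^2\le2,\qquad\alpha\sum_{\tau\ge1}p_\tau^2\le1 .$$
Also $\lambda\bar r_\tau=1-p_{\tau+1}$, whose square is at most $(1+\sqrt2)^2<6$.

Multiplying the recursion by $\bar p_\tau$ and summing gives
$$\nu\sum_{\tau\le k}\bar p_\tau^2=\sum_{\tau\le k}p_\tau^2-p_{k+1}\bar p_k-\alpha\sum_{\tau\le k}p_\tau\bar p_\tau .$$
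The last sum equals $(\bar p_k^2+\sum_{\tau\le k}p_\tau^2)/2\ge0$. If $\lambda>0$, then $p_{k+1}\to0$ and $\bar p_k$ is bounded, so $\nu\sum_{\tau\ge1}\bar p_\tau^2\le1/\alpha$.

For every $\lambda\in[0,1]$, both $\sum_{\tau\le n}p_\tau^2$ and $\nu\sum_{\tau\le n}\bar p_\tau^2$ are therefore at most
$$\min\{2n,8/\lambda\}\le\frac{10n}{n\lambda+B^{-2}} .$$
Finally, $\lambda r_\tau^2\le\alpha p_\tau^2/4+2\kappa\nu\bar p_\tau^2$. Summing over $\tau\le n$ and using $\kappa n=B^2$ gives the last claim. □

## Appendix B. Finite Precision

Let $\epsilon=(de^L)^{-C_0}$ for a sufficiently large absolute constant $C_0$. Whenever GradRel stores a coordinate, we round it to the nearest point of $\epsilon\mathbf Z\cap[-1/\epsilon,1/\epsilon]$. We also add $e^{-L}$ to every $\omega_j$. A coordinate now needs $O(L+\ln d)$ bits, and (C2) is unaffected. We verify (C1) and (C3), using $B^2\le n\le N\le e^{L/2}$.

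Apply the same changes to the modified procedure of Section 4.3. Its blocks remain stable, since the proof of stability holds for arbitrary functions $\omega_j$. We compare each rounded run with the exact run on the same vectors $\boldsymbol\psi_\tau$, labels and starting vector.

The state of an exact run is $\mathbf X_\tau=(\mathbf w_\tau,\mathbf G_{\tau-1},\sum_{k<\tau}\mathbf w_k)$. It satisfies $\mathbf X_{\tau+1}=D_\tau\mathbf X_\tau+y_\tau\mathbf d_\tau$, where the matrix $D_\tau$ and the vector $\mathbf d_\tau$ depend only on $\boldsymbol\psi_\tau$, and $\|\mathbf d_\tau\|\le2$. We claim that in a stable block
$$\mathbf E\big[\|D_\tau\cdots D_k\|^2\big]\le(nd)^{O(1)}\qquad\text{for all }1\le k\le\tau\le n. \tag{12}$$

The $D_\tau$ are independent and identically distributed, so we may take $k=1$. Start the run from a fixed state of norm one, with all labels zero. Then (8) holds with $p_\tau\mathbf w_1$ replaced by $p_\tau\mathbf w_1-\kappa\bar p_{\tau-1}\mathbf G_0$, which has norm at most $2n$. The proof of Lemma 12 now gives $X\preceq\zeta\Sigma$, and (9) becomes
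$$S\preceq4n^3I+\zeta\big(\tfrac14I+20B^2\Gamma\big).$$
Stability gives $\zeta\le8n^3$. Since $\Gamma\preceq B^2I$, it follows that $\operatorname{tr}S=O(dn^5)$. Every later state has norm $O(1+\sum_{\tau\le n}\|\mathbf w_\tau\|)$, so its second moment is $O(dn^6)$. Summing over an orthonormal basis of starting states proves (12).

By (12), Markov's inequality and a union bound, there is an event of probability at least $1-e^{-L}$ on which all these products, all labels and all starting vectors of the block have norm at most $(de^L)^{O(1)}$. The exponent does not depend on $C_0$. On this event the exact states are bounded by $(de^L)^{O(1)}$. Choose $C_0$ large enough. Induction on $\tau$ then shows that no coordinate leaves the permitted range, and that each rounded state is within $\epsilon(de^L)^{O(1)}$ of the exact one. In particular, every output changes by at most $e^{-L}/(1+\sqrt{8L})$ in norm.

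Let $\omega_j^\circ$ be the width of the exact runs. On the event above, and for all $\|\mathbf z\|\le1$, the new width $\omega_j$ is at least $\omega_j^\circ$ plus the rounding error of the estimate. It is also at most $\omega_j^\circ+2e^{-L}$. This has three consequences.

- Lemma 13 holds with failure probability $3e^{-L}$. So the two procedures disagree with probability at most $3JNe^{-L}\le1/N$.
- By Lemma 10, (C1) fails with probability at most $(4J+3JN)e^{-L}\le\delta_0$.
- Outside the event we still have $e_j\le B^2$, and $B^2e^{-L}\le1/N$. So (10), and with it (11), holds with a larger constant.

Thus Theorem 7 holds for the rounded procedure. □
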